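\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xo}{x^{\rm opt}}
\newcommand{\po}{\psi^{\rm opt}}
\newcommand{\mb}{\bar m}
\DeclareMathOperator{\prox}{prox}

\title{Optimal iteration complexity of softmax sampling methods\\ for the maximum of numerous nonsmooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic smoothing method of Wang and Zhang minimizes a maximum of $q$ convex functions by sampling the index from a softmax distribution. We determine the best dimension-free rate of any method that sees the functions only through such samples. For $1$-Lipschitz smoothable functions on the Euclidean unit ball, the minimax expected error after $N$ iterations with $m$ samples each is, up to universal constants,
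\[
\min\Big\{\frac1{\sqrt N},\ \frac1N+\frac1{\sqrt{Nm}}+\frac{\ln q}{N^{3/2}\ln(m+1)}\Big\},
\]
provided that $q>Nm$ or $m\ge N$. The lower bound covers randomized methods that choose a feasible point and a temperature for every sample. The matching method uses the individual sampled gradients, and chooses the smoothing parameter of the functions separately from the temperature. In this model, ${\cal O}(1/\epsilon)$ iterations and ${\cal O}(1/\epsilon^2)$ samples suffice if and only if $\ln q={\cal O}(\epsilon^{-1/2}\ln(1/\epsilon))$.
\end{abstract}

\noindent{\bf Keywords:} Smoothing method, Softmax sampling, Lower bound, Iteration complexity, Mini-batch, Accelerated gradient method

\section{Introduction}

We ask how many iterations are needed to solve
\begin{equation}\label{prob}
\po:=\min_{x\in X}\Big\{\psi(x):=\max_{1\le i\le q}h_i(x)\Big\}
\end{equation}
when the index $i$ can only be sampled. The setting is the following.
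\begin{itemize}
\item $X\subset\R^d$ is closed and convex, and $0\in X\subset B(0,1)$. The dimension $d$ is unrestricted.
\item There are $q\ge2$ \emph{pieces} $h_i$. Each is convex and $1$-Lipschitz, and has a smoothing function as in Assumption \ref{ass}.
\item A call to the stochastic first-order oracle ($\cal SFO$) draws an index from the softmax distribution of the smoothed pieces and returns the gradient of that piece (Definition \ref{def:sfo}).
\end{itemize}

This oracle is the basis of the stochastic smoothing accelerated gradient (SSAG) method of Wang and Zhang \cite{WZ}. They give the simultaneous bounds of ${\cal O}(1/\epsilon)$ iterations and ${\cal O}(1/\epsilon^2)$ calls, and describe both orders as optimal. Their constants depend on $q$. This dependence matters because the cost of a call can be far below $q$. For instance, if the pieces are indexed by the paths of an acyclic graph and are sums of affine edge costs, then sampling is easy although $q$ may be exponentially large. So it is natural to ask for which $q$ the two bounds survive, and what replaces them for larger $q$.

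The constants in \cite[Lemma 5]{WZ} are polynomial in $q$. The usual estimates for log-sum-exp smoothing \cite{Nes,BT}, combined with accelerated stochastic approximation \cite{Lan}, give ${\cal O}(\sqrt{\ln q}/\epsilon)$ iterations and ${\cal O}(\sqrt{\ln q}/\epsilon+1/\epsilon^2)$ calls. Samakhoana and Grimmer \cite{SG} showed that the error of order $\ln q$ in this smoothing cannot be avoided by another $\ell_\infty$-smooth approximation of the maximum. Their result restricts smoothings rather than algorithms. Standard constructions \cite{NY,WS,WWSMS} give the lower bounds $\Omega(1/\epsilon)$ on iterations and, for large $q$, $\Omega(1/\epsilon^2)$ on calls. Neither grows with $q$.

The closest algorithms use ball acceleration \cite{ball}. Carmon, Jambulapati, Jin and Sidford \cite{CJJS} reduce \eqref{prob} to $(\ln q/\epsilon)^{2/3}$ local subproblems, up to further logarithmic factors; see also \cite{Asi,game}. They solve each subproblem by scanning all $q$ pieces and then querying pieces by index at many successive points. Their lower bound of $\Omega(q\epsilon^{-2/3})$ queries does not show whether the factor $(\ln q)^{2/3}$ is needed. Gladin et al.\ \cite{GPB} reduce the scanning cost when many pieces are nearly active. For linear pieces and exact matrix-vector products, the complexity is $\epsilon^{-2/3}$ up to polylogarithmic factors \cite{KS,KOS,WF}. The lower bounds in those papers count single products, not parallel batches, and they do not grow with $q$ either.

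We obtain the following results.
\begin{itemize}
\item We prove that every method with $N$ iterations of $m$ calls has worst-case expected error at least a constant times
\begin{equation}\label{rate}
r(N,m,q):=\min\Big\{\frac1{\sqrt N},\ \frac1N+\frac1{\sqrt{Nm}}+\frac{\ln q}{N^{3/2}\ln(m+1)}\Big\},
\end{equation}
whenever $q>Nm$ or $m\ge N$ (Theorem \ref{thm:lower}). The new term is the one containing $q$. It comes from a chain of affine pieces whose unexplored part is unlikely to be sampled at \emph{every} temperature.
\item We attain error ${\cal O}(r(N,m,q))$ for all $N,m,q$, with no logarithmic loss (Theorem \ref{thm:upper}). Like SSAG, our method queries one point per iteration and uses only gradients. Unlike SSAG, it reweights the individual samples, solves auxiliary convex problems, and uses two smoothing parameters.
\item We deduce that the pair of bounds in \cite{WZ} is attainable, with constants independent of $q$, exactly when $\ln q={\cal O}(\epsilon^{-1/2}\ln\frac1\epsilon)$. From this threshold up to $\ln q=\epsilon^{-\alpha}$, for any fixed $\alpha<2$, the optimal number of iterations has order $(\ln q/(\epsilon\ln\frac1\epsilon))^{2/3}$. This needs only ${\cal O}(1/\epsilon^2)$ calls, and no polynomial number of calls improves it (Corollary \ref{cor}).
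\end{itemize}

Sect.~\ref{sec:model} defines the oracle and states two probabilistic lemmas, which are proved in Appendix \ref{app}. Sect.~\ref{sec:lower} contains the lower bound, and Sect.~\ref{sec:method} the matching method.

\medskip
\noindent{\bf Notation and terminology.}
Vectors and tensors carry the Euclidean (Frobenius) norm $\|\cdot\|$. We write $B(z,\rho)$ for a closed ball, $\Pi_X$ for the projection onto $X$, and $\xo$ for a solution of \eqref{prob}. For a random $Y$, let $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Smoothing functions and the sampling oracle}\label{sec:model}

\subsection{Stochastic gradients and fundamental assumptions}

\begin{assumption}\label{ass}
For each $i$ and $\nu>0$ we are given a convex differentiable function $h_{i,\nu}$ on $\R^d$. Its gradient has norm at most $1$ and is $\frac1\nu$-Lipschitz. With $h_{i,0}:=h_i$, we have $|h_{i,\nu}-h_{i,\nu'}|\le|\nu-\nu'|$ for all $\nu,\nu'\ge0$.
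\end{assumption}

This is the setting of \cite[Lemma 5]{WZ} with parameters $(\kappa_i,K_i,{\cal L}_{h_i})=(1,0,1)$ and $M_i=1$. The Moreau envelopes of $1$-Lipschitz convex functions satisfy it. For a \emph{temperature} $\mu>0$, put
\[
F_{\mu,\nu}(x):=\mu\ln\sum_{i=1}^q e^{h_{i,\nu}(x)/\mu}.
\]
This function is convex in $x$ and nondecreasing in $\mu$, and
\begin{equation}\label{bias}
\psi-\nu\le F_{\mu,\nu}\le\psi+\nu+\mu\ln q .
\end{equation}

\begin{definition}\label{def:sfo}
Given a query $(x,\mu,\nu)\in X\times(0,\infty)^2$, the $\cal SFO$ draws a fresh index $i$ with probability proportional to $e^{h_{i,\nu}(x)/\mu}$. It returns $i$, $h_{i,\nu}(x)$ and $\nabla h_{i,\nu}(x)$.

An \emph{$(N,m)$-method} knows $X$ and $q$ and performs $N$ iterations. In each it submits at most $m$ queries, which need not be equal, and then receives the answers. Finally it outputs $\hat x\in X$. Queries and output are Borel functions of a random seed and the earlier answers.

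We denote by ${\cal E}(N,m,q)$ the infimum, over such methods, of the supremum of $\E[\psi(\hat x)-\po]$ over all dimensions and all instances satisfying Assumption \ref{ass}.
\end{definition}

The returned gradient is unbiased for $\nabla F_{\mu,\nu}(x)$. For $\nu=\mu$ it is the stochastic gradient that \cite{WZ} uses for a finite maximum. Thus $N$ iterations of SSAG form an $(N,N)$-method.

\subsection{Sampling properties}

The first lemma adapts the random rotation argument of \cite{Nem94,WS}. In our model the drawn indices carry information about directions that have not yet been returned. We handle this by requiring the conclusion for all index sequences at once.

\begin{lemma}\label{lem:blind}
Let $X=B(0,1)$ and $\eta>0$. Consider instances indexed by orthonormal systems $U=(u_1,\dots,u_k)$ in $\R^d$, where $d\ge k+2\eta^{-2}\ln\big(4k(Nm+1)q^{Nm}\big)$. Let $J_0\subset\dots\subset J_N\subset\{1,\dots,k\}$, with $J_r$ determined by the indices drawn in the first $r$ iterations. Call $x$ \emph{$r$-blind} if $|\ip{u_s}{x}|\le\eta$ for all $s\notin J_r$.

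Suppose that, in iteration $r$, the answer at an $(r-1)$-blind point is a Borel function of the query, the drawn indices and $(u_s)_{s\in J_r}$. Fix an $(N,m)$-method and its seed. Then a uniformly random $U$ has the following property with probability at least $\frac12$: whichever indices are drawn, the query points of iteration $r$ are $(r-1)$-blind for every $r$, and the output is $N$-blind.
\end{lemma}

For the second lemma, let $g$ have a finitely supported law $P$ on $B(0,1)$. Let $\hat\E$ denote the average over $\mb\ge2$ independent copies of $g$. Put
\[
\Lambda(w)=\ln\E e^{\ip gw},\qquad \hat\Lambda(w)=\ln\hat\E e^{\ip gw},\qquad D=\hat\Lambda-\Lambda,\qquad J(w)=\tfrac12\Lambda(w)-\Lambda(\tfrac w2).
\]
The \emph{tilted law} has density $e^{\ip gw-\Lambda(w)}$ with respect to $P$, and its mean is $\nabla\Lambda(w)$. The quantity $J(w)\ge0$ measures its distance from $P$.

\begin{lemma}\label{lem:emp}
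Let $\ell\ge1$, and let $w$ be a fixed vector with $\|w\|\le2\ell$.
\begin{itemize}
\item[(i)] For $j=0,1,2$, we have $\big\|\sup_{\|w'\|\le2\ell}\|\nabla^jD(w')\|\big\|_{L^4}\le e^{C\ell}/\sqrt{\mb}$.
\item[(ii)] We have $\|\nabla D(w)-\nabla D(0)\|_{L^4}\le e^{C\ell}J(w)^{1/4}/\sqrt{\mb}$.
\item[(iii)] Let $\Lambda^\sharp$ be $\hat\Lambda$ with the first sample replaced by an independent draw from the tilted law. Then $\E\nabla\Lambda^\sharp(w)=\nabla\Lambda(w)$ and $\|\nabla\Lambda^\sharp(w)-\nabla\hat\Lambda(w)\|\le4e^{4\ell}/\mb$.
\end{itemize}
\end{lemma}

\section{Lower complexity bounds}\label{sec:lower}

In this section $X=B(0,1)$, the vectors $u_1,\dots,u_k$ are orthonormal, and $x_t:=\ip{u_t}{x}$. We bound the expected error for random $U$. The same bound then holds for some fixed $U$.

\subsection{A chain hidden at every temperature}

Nemirovski's construction \cite{Nem94} orders the pieces by small offsets, so that only the next piece can be active. A softmax oracle at high temperature ignores these offsets. We therefore add many zero pieces, which absorb the probability at high temperature. We also couple consecutive pieces, which widens the gap protecting the unexplored pieces by a factor of order $n$.

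Fix integers $1\le n\le k<q$. Put $\theta=1-\frac1n$, $b=\frac1{4n\sqrt k}$ and $x_0=0$, and define
\begin{equation}\label{chain}
h_t(x)=\frac{\theta x_{t-1}-x_t}{2}+b\Big(2-\frac tk\Big)\quad(1\le t\le k),\qquad h_i(x)=0\quad(k<i\le q).
\end{equation}
The pieces are affine, and $h_{i,\nu}=h_i$ satisfies Assumption \ref{ass}. At $x=k^{-1/2}\sum_tu_t$ we have $h_t(x)\le-\frac1{2n\sqrt k}+2b=0$ for all $t\le k$. Hence $\po=0$.

\begin{lemma}\label{lem:hidden}
Let $\eta=\frac b{3k}$ and $\lambda=\frac{\ln(q-k)}{24k}$, and assume $q\ge k+2$. Suppose that $n\le t\le k$ and $|x_s|\le\eta$ for all $s\ge t$. Then $\psi(x)\ge b/2$. Moreover, at every temperature and for $1\le j\le k-t$, the oracle draws the index $t+j$ with probability at most $e^{-\lambda(n+j)}$.
\end{lemma}

\begin{proof}
With the convention $0^0=1$, the linear parts telescope:
\[
\sum_{i=0}^{t-1}\theta^ih_{t-i}(x)=-\frac{x_t}2+b\sum_{i=0}^{t-1}\theta^i\Big(2-\frac tk+\frac ik\Big).
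\]
The mean of $i$ under the weights $\theta^i$ on $\{0,\dots,t-1\}$ is at least its mean on $\{0,\dots,n-1\}$. On that set the weights lie in $[e^{-1},1]$, so the mean is at least $\frac{n-1}{2e}\ge\frac{n-1}6$. Dividing by $\sum_i\theta^i\ge1$ gives
\[
\psi(x)\ge b\Big(2-\frac tk+\frac{n-1}{6k}\Big)-\frac\eta2\ge\frac b2 .
\]
On the other hand, $h_{t+j}(x)\le b(2-\frac{t+j}k)+\eta\le2b$. Therefore
\[
\psi(x)-h_{t+j}(x)\ge\frac bk\Big(j+\frac{n-1}6-\frac12\Big)\ge\frac{b(n+j)}{6k}.
\]
If $\mu\le4b/\ln(q-k)$, comparison with a largest piece bounds the probability of $t+j$ by $\exp(-\frac{b(n+j)}{6k\mu})\le e^{-\lambda(n+j)}$. For larger $\mu$, comparison with the zero pieces bounds it by
\[
\frac{e^{2b/\mu}}{q-k}\le(q-k)^{-1/2}=e^{-12\lambda k}\le e^{-\lambda(n+j)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Let $1\le n\le N$ and $q>5N$, and suppose that
\begin{equation}\label{cond}
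n\ln(q-5N)\ge120\,N\ln(3mn^2).
\end{equation}
Then every $(N,m)$-method has expected error at least $\frac1{72n\sqrt N}$ on some instance with $q$ affine pieces.
\end{lemma}

\begin{proof}
Use \eqref{chain} with $k=5N$. Condition \eqref{cond} says that $\lambda n\ge\ln(3mn^2)$. In particular, $\lambda n\ge1$ and $q\ge k+2$.

Put $t_0=n-1$. Let $t_r$ be the maximum of $\min\{t_{r-1}+1,k\}$ and all indices in $\{1,\dots,k\}$ drawn in iteration $r$. The answers of iteration $r$ involve only $u_1,\dots,u_{t_r}$. Hence Lemma \ref{lem:blind} applies with $J_r=\{1,\dots,t_r\}$ and $\eta=\frac b{3k}$.

Condition on the seed and on a system $U$ with the property in that lemma. If $t_{r-1}<k$, then Lemma \ref{lem:hidden} applies to every query of iteration $r$, with $t=t_{r-1}+1$. Since $\sum_{j\ge1}je^{-\lambda j}=(2\sinh\frac\lambda2)^{-2}\le\lambda^{-2}$, we get
\[
\E[t_r-t_{r-1}]\le1+m\sum_{j\ge1}je^{-\lambda(n+j)}\le1+mn^2e^{-\lambda n}\le2 .
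\]
As $k-t_0>4N$, Markov's inequality shows that $t_N<k$ with probability at least $\frac12$. In that case $|\hat x_k|\le\eta$, and Lemma \ref{lem:hidden} with $t=k$ gives $\psi(\hat x)\ge b/2$. Removing the conditioning, the expected error is at least $b/8\ge\frac1{72n\sqrt N}$.
\end{proof}

\subsection{The minimax lower bound}

The next two bounds use known constructions \cite{WS,NY}. We check that they apply to the present oracle.

\begin{lemma}\label{lem:known}
We have ${\cal E}(N,m,q)\ge\frac1{16N}$. If $q>Nm$, then also ${\cal E}(N,m,q)\ge\frac1{6\sqrt{Nm}}$.
\end{lemma}

\begin{proof}
For the first bound, let $k=N+1$ and $\eta=\frac1{6k^{3/2}}$, and now set $x_0=k^{-1/2}$. For all $i$ and all $\nu\ge0$, put
\[
h_{i,\nu}(x)=\frac1{2\sqrt k}\sum_{t=1}^k\ \max_{0\le p\le1}\Big\{p\,(x_{t-1}-x_t-2\eta)-\frac{\nu p^2}{\sqrt k}\Big\}.
\]
As a function of $x_{t-1}-x_t$, each summand has a derivative in $[0,1]$ that is $\frac{\sqrt k}{2\nu}$-Lipschitz. The difference operator has operator norm at most $2$, and $h_{i,\nu}$ is $\frac12$-Lipschitz in $\nu$. So Assumption \ref{ass} holds.

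If $|x_s|\le\eta$ for all $s\ge r$, the summands with $t>r$ vanish together with their gradients. Thus Lemma \ref{lem:blind} applies with $J_r=\{1,\dots,r\}$. The point $k^{-1/2}\sum_tu_t$ shows that $\po=0$. With probability at least $\frac12$ we have $|\hat x_k|\le\eta$, and then
\[
\psi(\hat x)\ge\frac{k^{-1/2}-(2k+1)\eta}{2\sqrt k}\ge\frac1{4k}\ge\frac1{8N}.
\]

For the second bound, let $k=Nm+1$, $\eta=\frac1{2\sqrt k}$ and $h_{i,\nu}(x)=x_{\min\{i,k\}}$. Then $\po\le-k^{-1/2}$. Let $J_r$ consist of the numbers $\min\{i,k\}$ for the indices $i$ drawn in the first $r$ iterations. Since $|J_N|<k$, Lemma \ref{lem:blind} gives $\psi(\hat x)\ge-\eta$ with probability at least $\frac12$. The expected error is at least $\frac1{4\sqrt k}\ge\frac1{6\sqrt{Nm}}$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $q>Nm$ or $m\ge N$, then ${\cal E}(N,m,q)\ge c\,r(N,m,q)$. The hard instances have dimension polynomial in $N$, $m$ and $\ln q$.
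\end{theorem}

\begin{proof}
Under either hypothesis, Lemma \ref{lem:known} gives ${\cal E}\ge c\,(N^{-1}+(Nm)^{-1/2})$. Put $H=\frac{\ln q}{N\ln(m+1)}$. It remains to prove ${\cal E}\ge c\min\{1,H\}/\sqrt N$. This follows from the preceding bound unless
\[
H\ge960\max\{N^{-1/2},m^{-1/2}\},
\]
which we now assume.

Let $n=\lceil960/H\rceil$. Then $n\le\min\{N,m\}$, so $\ln(3mn^2)\le4\ln(m+1)$. Also $q\ge2^{960\sqrt N}$, which implies $q-5N\ge\sqrt q$. Hence
\[
n\ln(q-5N)\ge\frac{480\ln q}H=480\,N\ln(m+1),
\]
and \eqref{cond} holds. Since $n\le961/\min\{1,H\}$, Lemma \ref{lem:chain} gives the claim. The dimension bound is the one in Lemma \ref{lem:blind}.
\end{proof}

\section{TSAG method}\label{sec:method}

We now attain \eqref{rate} with a tilted smoothing accelerated gradient (TSAG) method. A batch drawn at one point can be reweighted to model the softmax function within a distance of order $\mu\ln m$. Over that distance, reweighting may inflate the variance by a power of $m$. We therefore use a first batch only to locate the next point roughly, and sample again there.

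Several ingredients are borrowed. The constrained local step, the linearization of the pieces and the damping of the momentum follow \cite{game,MS}. Rejection sampling of a softmax index appears in \cite{Asi}, and reweighting to save parallel rounds appears in \cite{resque}. We also use a gradient-corrected empirical model as in \cite{DANE}, the unbiased ratio estimator of \cite{Mid}, and an extragradient update \cite{Nem04}. The new estimate is Lemma \ref{lem:noise}, which shows that the second batch removes the inflation of the variance.

Let $C_1\ge1$ be the universal constant fixed in the proof of Lemma \ref{lem:noise}. Set
\begin{equation}\label{par}
\begin{gathered}
T=\Big\lfloor\frac N2\Big\rfloor,\quad \mb=\Big\lfloor\frac m4\Big\rfloor,\quad \ell=1+\frac{\ln\mb}{8C_1},\quad \rho=\frac5{\sqrt T},\quad \hat\mu=\frac\rho\ell,\quad \nu=\frac5T,\\
\beta=\min\Big\{\frac1{10T},\ \frac{\ell}{5\sqrt T\ln q},\ \frac{\rho\sqrt{\mb}}T\Big\}.
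\end{gathered}
\end{equation}
We assume $T\ge2$ and $\mb\ge m_0:=(e^4\ln8)^2$; the other cases are treated in Theorem \ref{thm:upper}. Since $\nu$ is fixed, we write $F_\mu=F_{\mu,\nu}$.

The state of the method consists of $y,z\in X$ and a number $s\ge1$. It determines
\[
A=\frac{\beta s^4}{T^2},\qquad a=\frac{\beta s^3}{T^2},\qquad \tau=\frac a{A+a}=\frac1{s+1},\qquad \mu=\tau\hat\mu,\qquad x(u)=(1-\tau)y+\tau u .
\]
Let $K=X\cap B(z,\rho)$. For a convex function $G$, put
\[
\prox(G)=\mathop{\rm argmin}_{u\in K}\Big\{G(u)+\frac{\|u-z\|^2}{2a}\Big\}.
\]
A \emph{batch at $\bar v$} consists of $\mb$ gradients $g$ returned for the query $(x(\bar v),\mu,\nu)$. Its \emph{empirical model} is the function $u\mapsto\hat\mu\ln\hat\E e^{\ip g{u-\bar v}/\hat\mu}$. The \emph{exact model} $M_{\bar v}$ is defined in the same way with $\E$ in place of $\hat\E$.

\medskip
\noindent\hrulefill

\noindent{\bf Algorithm 1} (TSAG method). Start from $y=z=0$ and $s=1$. Perform the following cycle $T$ times, and return $y$.
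\begin{description}
\item[Step 1.] Draw a batch at $z$, with empirical model $\hat M_0$. Set $v_0=\prox(\hat M_0)$.
\item[Step 2.] Draw four batches at $v_0$. Let $\bar g$ be the mean of the first, and let $\hat M$ be the empirical model of the second. Set
\[
\tilde M(u)=\hat M(u)+\ip{\bar g-\nabla\hat M(v_0)}{u-v_0},\qquad v=\prox(\tilde M),\qquad \hat g=\nabla\tilde M(v).
\]
Let $\gamma$ be the largest number in $(0,1]$ with $v=\Pi_X(z-\gamma a\hat g)$.
\item[Step 3.] Put $w=(v-v_0)/\hat\mu$. Accept each $g$ of the third batch independently with probability $e^{\ip gw-2\ell}$. If none is accepted, the cycle \emph{fails} and the state is unchanged. Otherwise replace the first vector of the fourth batch by the first accepted vector. Let $\tilde g$ be the mean of the resulting batch, with weights proportional to $e^{\ip gw}$.
\item[Step 4.] Unless the cycle failed, set
\[
y^+=\frac{Ay+\gamma av}{A+\gamma a},\qquad z^+=\Pi_X(z-\gamma a\tilde g),\qquad s^+=(s^4+\gamma s^3)^{1/4}.
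\]
\end{description}
\noindent\hrulefill
\medskip

Each cycle uses two iterations. The number $\gamma$ exists because the constraint $\|u-z\|^2\le\rho^2$ has a Lagrange multiplier, by Slater's condition at $u=z$. Moreover, $\gamma<1$ implies $\|v-z\|=\rho$. We call a cycle that does not fail \emph{full} if $\gamma=1$, and \emph{damped} otherwise.

The update gives $A^+=A+\gamma a$ and $s+\gamma/6\le s^+\le s+1/4$. Hence $s\le T$ throughout, and
\begin{equation}\label{steps}
a\tau\le\beta\le\frac\nu{50},\qquad a=\beta T\Big(\frac sT\Big)^3\le\rho\sqrt{\mb}\,\Big(\frac sT\Big)^3 .
\end{equation}
Since $\|w\|\le2\ell$, the acceptance probabilities lie in $[e^{-4\ell},1]$. A cycle therefore fails with conditional probability at most $\exp(-\mb e^{-4\ell})\le\exp(-e^{-4}\sqrt{\mb})\le\frac18$.

The next three lemmas concern one cycle, conditionally on its initial state. We write $M=M_{v_0}$ and $\Phi(u)=F_\mu(x(u))/\tau$. Let $\chi$ be the indicator that the cycle does not fail.

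\begin{lemma}\label{lem:model}
For all $u,\bar v\in X$, we have $0\le\Phi(u)-\Phi(\bar v)-M_{\bar v}(u)\le\frac\tau{2\nu}\|u-\bar v\|^2$.
\end{lemma}

\begin{proof}
Put $g_i=\nabla h_{i,\nu}(x(\bar v))$. Then $h_{i,\nu}(x(u))=h_{i,\nu}(x(\bar v))+\tau\ip{g_i}{u-\bar v}+e_i$, where $0\le e_i\le\frac{\tau^2}{2\nu}\|u-\bar v\|^2$. With $i$ drawn at $x(\bar v)$, it follows that
\[
F_\mu(x(u))-F_\mu(x(\bar v))=\mu\ln\E\exp\big(\ip{g_i}{u-\bar v}/\hat\mu+e_i/\mu\big).
\]
Insert the two bounds on $e_i$ and divide by $\tau$.
\end{proof}

\begin{lemma}\label{lem:noise}
Given $v_0$, $v$, $\gamma$ and $\chi=1$, the mean of $\tilde g$ is $\nabla M(v)$. Moreover,
\[
a^2\,\E\big[\|\hat g-\nabla M(v)\|^2+\chi\|\tilde g-\nabla M(v)\|^2\big]\le\frac CT\Big(\frac sT\Big)^{9/2}.
\]
\end{lemma}

\begin{proof}
The first accepted vector has the tilted law and is independent of the fourth batch. So the first claim is Lemma \ref{lem:emp}(iii).

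For the second claim, put $\delta=\rho/a$. By \eqref{steps}, we have $\mb^{-1/2}\le\delta$ and $\tau\rho/\nu\le\delta$. Until the last paragraph of the proof, $\ell\ge1$ may be arbitrary, and $B$ denotes factors of the form $e^{C\ell}$. Introduce
\[
M^\circ(u)=M(u)+\ip{\bar g-\nabla M(v_0)}{u-v_0},\qquad v^\circ=\prox(M^\circ),\qquad w^\circ=(v^\circ-v_0)/\hat\mu .
\]
Given $v_0$, the point $v^\circ$ is independent of the second batch. Below, $J$ refers to the law of the gradients drawn at $v_0$.

\emph{The tilted laws are close to the sampled law.} Let $\Psi(u)=M(u)+\|u-z\|^2/(2a)$ and
\[
\Delta=\frac{2\tau\rho^2}\nu+\sup_K|\hat M_0-M_z|+\sup_K|\hat M-M|+2\rho\|\bar g-\nabla M(v_0)\|+2\rho\|\nabla\hat M(v_0)-\nabla M(v_0)\| .
\]
Lemma \ref{lem:emp}(i) and $\rho=\ell\hat\mu$ give $\E\Delta\le B\delta\hat\mu$. On $K$, each of $\hat M_0$, $\tilde M$ and $M^\circ$ is within $\Delta$ of $M$ plus a constant; for $\hat M_0$ this uses Lemma \ref{lem:model} at both centers. Hence $v_0$, $v$ and $v^\circ$ all minimize $\Psi$ over $K$ up to $2\Delta$. Since $M(v_0)=0$ and the quadratic term of $\Psi$ is convex,
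\[
\hat\mu J(w)\le\tfrac12\Psi(v_0)+\tfrac12\Psi(v)-\Psi\big(\tfrac{v_0+v}2\big)\le2\Delta .
\]
The same holds for $w^\circ$. Therefore
\begin{equation}\label{J}
\E J(w)+\E J(w^\circ)\le B\delta .
\end{equation}

\emph{The error of $\hat g$.} Let $D$ be the function of Lemma \ref{lem:emp} for the second batch, and put $R(\cdot)=\nabla D(\cdot)-\nabla D(0)$. Then $\nabla\tilde M(u)-\nabla M^\circ(u)=R((u-v_0)/\hat\mu)$. Adding the optimality conditions of $v$ and $v^\circ$ and using the monotonicity of $\nabla\tilde M$, we obtain $\|v-v^\circ\|\le a\|R(w^\circ)\|$. Thus
\[
\|R(w)\|\le\|R(w^\circ)\|\Big(1+\frac a{\hat\mu}\sup_{\|w'\|\le2\ell}\|\nabla^2D(w')\|\Big).
\]
As $a/\hat\mu=\ell/\delta\le\ell\sqrt{\mb}$, the second factor has $L^4$ norm at most $B$, by Lemma \ref{lem:emp}(i). By independence, Lemma \ref{lem:emp}(ii) and \eqref{J}, the first factor has $L^4$ norm at most $B\delta^{1/4}\mb^{-1/2}$. Now $\hat g-\nabla M(v)=\bar g-\nabla M(v_0)+R(w)$, so H\"older's inequality gives
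\begin{equation}\label{err}
\|\hat g-\nabla M(v)\|_{L^2}\le\mb^{-1/2}+B\delta^{1/4}\mb^{-1/2}.
\end{equation}

\emph{The error of $\tilde g$.} Let $D'$ be the function of Lemma \ref{lem:emp} for the original fourth batch. Given $v_0$, it is independent of $w$. By Lemma \ref{lem:emp}(iii),
\[
\chi\|\tilde g-\nabla M(v)\|\le\|\nabla D'(0)\|+\|\nabla D'(w)-\nabla D'(0)\|+4e^{4\ell}/\mb .
\]
Use Lemma \ref{lem:emp}(ii), \eqref{J} and $\mb^{-1/2}\le\delta^{1/4}$. The $L^2$ norm of this expression then also satisfies the bound in \eqref{err}.

Finally, choose $C_1$ so that $B\le e^{C_1\ell}$ in both bounds. For the value of $\ell$ in \eqref{par}, this gives $B\le e^{C_1}\mb^{1/8}$. Since $\delta^{1/4}\ge\mb^{-1/8}$, both errors are at most $C\delta^{1/4}\mb^{-3/8}$ in $L^2$. Squaring and multiplying by $a^2=\rho^2/\delta^2$ gives $C\rho^2(a/(\rho\sqrt{\mb}))^{3/2}$. The claim follows from \eqref{steps}.
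\end{proof}

Define $V=A\,(F_\mu(y)-\po+\nu)+\frac12\|z-\xo\|^2$. By \eqref{bias},
\begin{equation}\label{Vlow}
V\ge A\,(\psi(y)-\po)\ge0 .
\end{equation}

\begin{lemma}\label{lem:step}
In a cycle that does not fail,
\[
V^+\le V+\frac3T-\frac12\|v-z\|^2+\frac{a^2}2\|\tilde g-\hat g\|^2+\gamma a\ip{\nabla M(v)-\tilde g}{v-\xo}.
\]
\end{lemma}

\begin{proof}
We have $A^+y^+=(1-\gamma)Ay+\gamma(A+a)x(v)$ and $\mu^+\le\mu$. By convexity and monotonicity in $\mu$,
\[
A^+F_{\mu^+}(y^+)\le(1-\gamma)AF_\mu(y)+\gamma a\Phi(v).
\]
Apply Lemma \ref{lem:model} at $u=v$ and at $u=\xo$, with $\bar v=v_0$. Since $M$ is convex and $\|v-v_0\|\le2\rho$,
\[
\Phi(v)\le\Phi(\xo)+\ip{\nabla M(v)}{v-\xo}+2\tau\rho^2/\nu .
\]
Also $a\Phi(\xo)\le AF_\mu(y)+aF_\mu(\xo)$. Together with \eqref{bias}, these inequalities show that the first term of $V$ increases by at most
\begin{equation}\label{first}
\gamma a\ip{\nabla M(v)}{v-\xo}+2a\nu+a\mu\ln q+2a\tau\rho^2/\nu .
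\end{equation}
Each of the last three terms is at most $1/T$, by \eqref{par} and \eqref{steps}.

The two projections and Young's inequality give
\begin{align*}
2\gamma a\ip{\tilde g}{z^+-\xo}&\le\|z-\xo\|^2-\|z^+-\xo\|^2-\|z^+-z\|^2,\\
2\gamma a\ip{\hat g}{v-z^+}&\le\|z^+-z\|^2-\|v-z^+\|^2-\|v-z\|^2,\\
2\gamma a\ip{\tilde g-\hat g}{v-z^+}&\le a^2\|\tilde g-\hat g\|^2+\|v-z^+\|^2.
\end{align*}
The left sides sum to $2\gamma a\ip{\tilde g}{v-\xo}$. Combining half of this sum with \eqref{first} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $N,m\ge1$ and $q\ge2$, we have ${\cal E}(N,m,q)\le C\,r(N,m,q)$. The bound is attained by a method that uses only gradients and submits identical queries within each iteration.
\end{theorem}

\begin{proof}
First take $\nu=\mu\ln q=N^{-1/2}$. The averaged projected stochastic gradient method with stepsize $N^{-1/2}$ gives $\E F_{\mu,\nu}(\hat x)\le F_{\mu,\nu}(\xo)+N^{-1/2}$, because the stochastic gradients and $\xo$ have norm at most $1$ \cite{NJLS}. By \eqref{bias}, ${\cal E}\le4/\sqrt N$. This proves the theorem if $T<2$ or $\mb<m_0$, since then $r(N,m,q)\ge c/\sqrt N$.

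In the remaining case it suffices to show that Algorithm 1 has expected error at most $C/(\beta T^2)$, because
\[
\frac1{\beta T^2}=\max\Big\{\frac{10}T,\ \frac{5\ln q}{\ell T^{3/2}},\ \frac1{5\sqrt{T\mb}}\Big\}\qquad\text{and}\qquad \ell\ge c\ln(m+1).
\]
Initially $V\le\frac12+\beta T^{-2}(1+2\nu+\hat\mu\ln q)\le1$. Let $Y$ and $S$ be the sums of the last two terms in Lemma \ref{lem:step}, respectively, over the cycles that do not fail. Let $T_d$ be the number of damped cycles. From now on $V,y,s$ denote final values. Summation gives
\begin{equation}\label{sum}
V+\frac{25\,T_d}{2T}\le4+Y+S .
\end{equation}

For $j\ge0$, let $Y_j$ and $S_j$ be the same sums, restricted to the cycles whose initial value of $s$ is at most $2^{-j}T$. This restriction is known before the cycle begins. By Lemma \ref{lem:noise}, $S_j$ is a sum of martingale differences, and, using $\|v-\xo\|\le2$,
\begin{equation}\label{dyadic}
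\E[Y_j+S_j^2]\le C\,2^{-9j/2}.
\end{equation}
In particular $\E V\le C$. By \eqref{Vlow}, the error is at most $(T/s)^4\,V/(\beta T^2)$. It is also always at most $2$. We distinguish three events, which cover all outcomes.
\begin{itemize}
\item More than $T/4$ cycles fail. By Chebyshev's inequality for the centered failure indicators, this has probability at most $64/T$. It contributes at most $128/T$ to the expected error.
\item At least $T/4$ cycles are full. Then $s\ge T/24$, and the contribution is at most $24^4\,\E V/(\beta T^2)$.
\item At least $T/2$ cycles are damped. Then \eqref{sum} gives $V\le Y+S-1\le Y+S^2$. If $2^{-j-1}<s/T\le2^{-j}$, then $Y=Y_j$ and $S=S_j$. By \eqref{dyadic}, the contribution is at most
\[
\frac C{\beta T^2}\sum_{j\ge0}2^{4(j+1)}2^{-9j/2}\le\frac C{\beta T^2}.
\]
\end{itemize}
Adding the three contributions completes the proof.
\end{proof}

\begin{corollary}\label{cor}
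Fix $0<\alpha<2$ and $p>2$. Consider methods with expected error at most $\epsilon$ on all instances with $q=q(\epsilon)$ pieces, as $\epsilon\downarrow0$. The implied constants below may depend on $\alpha$ and $p$.
\begin{itemize}
\item[(i)] If $\ln q\le\epsilon^{-\alpha}$, the least number of iterations among methods with at most $\epsilon^{-p}$ calls is of order
\[
N_\epsilon:=\frac1\epsilon+\Big(\frac{\ln q}{\epsilon\ln(1/\epsilon)}\Big)^{2/3}.
\]
This order is attained with ${\cal O}(\epsilon^{-2})$ calls.
\item[(ii)] A method with ${\cal O}(\epsilon^{-1})$ iterations and ${\cal O}(\epsilon^{-2})$ calls exists if and only if $\ln q={\cal O}(\epsilon^{-1/2}\ln\frac1\epsilon)$.
\item[(iii)] If $\ln q\ge\epsilon^{-2}\ln\frac1\epsilon$, every method with at most $\epsilon^{-p}$ calls needs $\Omega(\epsilon^{-2})$ iterations.
\end{itemize}
\end{corollary}

\begin{proof}
A method with $N$ iterations and at most $\epsilon^{-p}$ calls is an $(N,m)$-method for $m=\lceil\epsilon^{-p}\rceil$, and we may assume $N\le m$. By Theorem \ref{thm:lower}, either $N=\Omega(\epsilon^{-2})$ or $N=\Omega(N_\epsilon)$. This proves (iii) and the necessity in (ii).

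Under the hypothesis of (i), $N_\epsilon={\cal O}(\epsilon^{-2+\kappa})$ for some $\kappa=\kappa(\alpha)>0$, so the lower bound in (i) follows as well. For the upper bound, take $m=\lceil\epsilon^{-2}/N_\epsilon\rceil$ and $N=\lceil C'N_\epsilon\rceil$ with $C'\ge1$. Then $\ln(m+1)=\Omega(\ln\frac1\epsilon)$ and $r(N,m,q)={\cal O}(\epsilon/\sqrt{C'})$. For a large constant $C'$, Theorem \ref{thm:upper} gives error at most $\epsilon$ with $Nm={\cal O}(\epsilon^{-2})$ calls. The sufficiency in (ii) is the case $\alpha=1$.
\end{proof}

We close with a comparison and with the limits of the results.

\begin{remark}
For $\ln q=\epsilon^{-1/2}$, accelerated stochastic approximation of the softmax function has the iteration bound $\sqrt{\ln q}/\epsilon=\epsilon^{-5/4}$, whereas the optimum is of order $\epsilon^{-1}$. For $\ln q=\epsilon^{-1}$, the two orders are $\epsilon^{-3/2}$ and $\epsilon^{-4/3}(\ln\frac1\epsilon)^{-2/3}$. Thus the factor $\sqrt{\ln q}$ can be improved, but the dependence on $q$ cannot be removed. In the range of Corollary \ref{cor}(iii), smoothing and polynomial batches save at most a constant factor in iterations over the plain stochastic gradient method.
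\end{remark}

\begin{remark}
Theorem \ref{thm:lower} covers the restriction $\nu=\mu$ used in \cite{WZ}. It also covers the composite objectives and expected maxima treated there, since they contain \eqref{prob}. It does not cover methods that can inspect all $q$ values or request a piece by its index. Note, however, that the term containing $q$ dominates in \eqref{rate} only when $\ln q=\Omega(\sqrt N)$.

Theorem \ref{thm:upper} is proved for \eqref{prob} with $\nu$ chosen separately from $\mu$. It counts iterations and calls only. Each cycle also solves two strongly convex problems, each with $\mb$ exponential terms, and we have not optimized the constants.
\end{remark}

\section{Conclusions}

For $q>Nm$ or $m\ge N$, we have determined the dimension-free minimax error of softmax sampling up to universal constants. The simultaneous complexity bounds of \cite{WZ} can be kept, with constants independent of $q$, up to $\ln q$ of order $\epsilon^{-1/2}\ln(1/\epsilon)$, and no further. It remains open whether the rate \eqref{rate} can be attained from mini-batch means alone, or for an expected maximum when each call draws a new random scenario.

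\appendix
\section{Proofs of the sampling properties}\label{app}

\subsection{Random directions}

\noindent{\bf Proof of Lemma \ref{lem:blind}.}
We may assume that every iteration has exactly $m$ queries. Fix one of the $q^{Nm}$ index sequences; this fixes the sets $J_r$. Simulate the method by always answering with the Borel functions in the hypothesis, whether or not the query point is blind.

A simulated query point $x$ of iteration $r$ depends only on $(u_s)_{s\in J_{r-1}}$. Given these vectors, each remaining $u_s$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. As $\|x\|\le1$, the bound on spherical caps \cite[Lemma 2.2]{Ball} gives
\[
\mathbb P\big(|\ip{u_s}x|>\eta\big)\le2e^{-(d-k)\eta^2/2}.
\]
The same holds for the output, with $J_N$ in place of $J_{r-1}$.

Take a union bound over the $Nm+1$ points, the $k$ directions and all index sequences. With probability at least $\frac12$, all points of all simulations are blind as required. On this event, induction on $r$ shows that each simulation coincides with the true run for the same indices. \qed

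\subsection{Empirical tilting}

\noindent{\bf Proof of Lemma \ref{lem:emp}.}
Let $\xi_1,\dots,\xi_{\mb}$ be independent copies of a centered Euclidean random vector $\xi$. In the expansion of $\E\|\sum_i\xi_i\|^4$, every term in which some index occurs exactly once vanishes. At most $3\mb^2$ terms remain, each at most $\E\|\xi\|^4$. Hence, for any function $Y$ of $g$ with values in a Euclidean space,
\begin{equation}\label{L4}
\|(\hat\E-\E)Y\|_{L^4}\le3\|Y\|_{L^4}/\sqrt{\mb}.
\end{equation}

(i) For $j=0,1,2$, let $Z_j(w')=\E[e^{\ip g{w'}}g^{\otimes j}]$, and define $\hat Z_j$ with $\hat\E$. Expanding the exponential gives
\[
\sup_{\|w'\|\le2\ell}\|\hat Z_j(w')-Z_j(w')\|\le\sum_{i\ge0}\frac{(2\ell)^i}{i!}\big\|(\hat\E-\E)g^{\otimes(i+j)}\big\| .
\]
By \eqref{L4}, the right side has $L^4$ norm at most $3e^{2\ell}/\sqrt{\mb}$. Now
\[
\Lambda=\ln Z_0,\qquad\nabla\Lambda=\frac{Z_1}{Z_0},\qquad\nabla^2\Lambda=\frac{Z_2}{Z_0}-\frac{Z_1\otimes Z_1}{Z_0^2},
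\]
and likewise with hats. Both triples lie in the convex set where $Z_0\ge e^{-2\ell}$ and $\|Z_j\|\le e^{2\ell}$. On that set the three expressions are $e^{C\ell}$-Lipschitz in $(Z_0,Z_1,Z_2)$, which proves (i).

(ii) Put $W=e^{\ip gw-\Lambda(w)}\in[e^{-4\ell},e^{4\ell}]$. Then $\E W=1$ and $\E\sqrt W=e^{-J(w)}$, so $\E(\sqrt W-1)^2\le2J(w)$. Since $(W-1)^4\le4e^{12\ell}(\sqrt W-1)^2$, we get $\|W-1\|_{L^4}\le2e^{3\ell}J(w)^{1/4}$.

Let $\Gamma=\nabla\Lambda(w)-\nabla\Lambda(0)=\E[(W-1)g]$, so that $\|\Gamma\|\le2$. Direct computation gives
\[
\nabla D(w)-\nabla D(0)=\frac{\hat\E[Wg]}{\hat\E W}-\hat\E g-\Gamma
=\frac{(\hat\E-\E)[(W-1)g]-(\hat\E g+\Gamma)\,(\hat\E-\E)[W-1]}{\hat\E W}.
\]
By \eqref{L4}, its $L^4$ norm is at most $12e^{4\ell}\|W-1\|_{L^4}/\sqrt{\mb}$.

(iii) Let $g_1,\dots,g_{\mb}$ be independent with law $P$, and let $W_i$ be their weights. The vector $G=\sum_iW_ig_i/\sum_iW_i$ is symmetric in the samples. Therefore
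\[
\E\nabla\Lambda^\sharp(w)=\E[W_1G]=\E\Big[\frac1{\mb}\sum_iW_i\,G\Big]=\E[Wg]=\nabla\Lambda(w).
\]
Before and after the replacement, the first sample has normalized weight at most $e^{4\ell}/\mb$. So both weighted means are within $2e^{4\ell}/\mb$ of the weighted mean of the other samples. \qed

\begin{thebibliography}{99}\small
\bibitem{WZ} R. Wang, C. Zhang: Stochastic smoothing accelerated gradient method for general constrained nonsmooth convex composite optimization. arXiv preprint (2023)
\bibitem{Nes} Y. Nesterov: Smooth minimization of non-smooth functions. Math. Program. 103, 127--152 (2005)
\bibitem{BT} A. Beck, M. Teboulle: Smoothing and first order methods: a unified framework. SIAM J. Optim. 22, 557--580 (2012)
\bibitem{Lan} G. Lan: An optimal method for stochastic composite optimization. Math. Program. 133, 365--397 (2012)
\bibitem{SG} T. Samakhoana, B. Grimmer: An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825
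\bibitem{NY} A. Nemirovski, D. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{WS} B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
\bibitem{WWSMS} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro: Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS (2018)
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian: Acceleration with a ball optimization oracle. NeurIPS (2020)
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: Thinking inside the ball: near-optimal minimization of the maximal loss. COLT (2021)
\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: Stochastic bias-reduced gradient methods. NeurIPS (2021)
\bibitem{game} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886
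\bibitem{GPB} E. Gladin, A. Popova, G. Babinskii: Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872
\bibitem{KS} G. Kornowski, O. Shamir: The oracle complexity of simplex-based matrix games. arXiv:2412.06990
\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347
\bibitem{WF} W. Wu, C. Fang: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095
\bibitem{Nem94} A. Nemirovski: On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 451--463 (1994)
\bibitem{MS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford: Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS (2022)
\bibitem{resque} Y. Carmon, A. Jambulapati, Y. Jin, Y.T. Lee, D. Liu, A. Sidford, K. Tian: ReSQueing parallel and private stochastic convex optimization. FOCS (2023)
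\bibitem{DANE} O. Shamir, N. Srebro, T. Zhang: Communication-efficient distributed optimization using an approximate Newton-type method. ICML (2014)
\bibitem{Mid} H. Midzuno: On the sampling system with probability proportionate to sum of sizes. Ann. Inst. Statist. Math. 3, 99--107 (1951)
\bibitem{Nem04} A. Nemirovski: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229--251 (2004)
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 1574--1609 (2009)
\bibitem{Ball} K. Ball: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1--58. Cambridge University Press (1997)
\end{thebibliography}

\end{document}
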